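\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\BST}{\ensuremath{\mathbb{BST}}}
\newcommand{\MST}{\ensuremath{\mathbb{MST}}}
\newcommand{\MLS}{\ensuremath{\mathbb{MLS}}}
\newcommand{\MLSS}{\ensuremath{\mathbb{MLSS}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\pin}{\psi^{\in}_m}
\newcommand{\psg}{\psi^{\mathrm{sg}}_m}
\newcommand{\val}[2]{\langle #1\,;\,#2\rangle}

\title{Eliminating equality in favour of membership: A linear reduction for Boolean set constraints, and lower bounds for schematic reductions of multilevel syllogistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A translation is given of conjunctions of equations and disequations between Boolean set terms into equisatisfiable conjunctions of membership literals. It runs in linear time and rests on the axiom of foundation. For conjunctions of multilevel syllogistic, where membership may also occur in the source, we give a translation of cost $\OO(n\log n)$. With singletons in the source, the cost is $\OO(n^2\log n)$. Terms are written out in full, with no sharing of subterms.

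These translations are \emph{schematic}: they copy the equations as a block, without inspecting them. We prove, with no complexity-theoretic assumption, that schematic translations into conjunctions of membership and non-membership literals need length $\Omega(n\log n)$ for multilevel syllogistic, and $\Omega(n^2)$ in the presence of singletons. Thus the linear-cost elimination of equality sought by Cantone, De Domenico, Maugeri, and Omodeo exists for Boolean constraints, whereas for multilevel syllogistic the optimal schematic translation into such conjunctions has length $\Theta(n\log n)$.
\end{abstract}

\section*{Introduction}

Cantone, De Domenico, Maugeri, and Omodeo \cite{IV,CNF} showed that membership and singletons can be removed, in quadratic time, from unquantified constraints over well-founded sets, leaving only Boolean operators and equality. At the end of \cite{IV} they ask for a translation in the opposite, ``flat-to-nested'', direction. It should eliminate equality in favour of membership from conjunctions that include the literals of multilevel syllogistic, and they hope for a linear cost. This paper studies how far that hope can be met.

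No target language is fixed in \cite{IV}. We take the language \MST{} of \cite{II}, made of the conjunctions of literals $\sigma\in\tau$ and $\sigma\notin\tau$ between Boolean terms. Singletons must be kept out of the target, since $x\in\{y\}$ says that $x=y$. We consider three source languages: Boolean constraints (\BST), multilevel syllogistic (\MLS), and its extension with singletons (\MLSS), which is the source language of \cite{IV}.

All four satisfiability problems are \textsf{NP}-complete \cite{I,II,COP}, so polynomial translations exist. For \BST{} and \MLS, L\"owenheim's classical solution of Boolean equations (see \cite{MN}) readily gives a quadratic one, which repeats all the equations inside each remaining literal. We know of no better bound in the literature.

The cost turns out to be governed by the number of times the equations must be copied. Call a translation \emph{schematic} if it treats them as one opaque block, which it may instantiate at will. The translation of \cite{IV} treats its equations in this way, and so does the one based on L\"owenheim's solution. The table gives our results on schematic translations into \MST. Here $n$ is the input length, $m$ is the number of literals other than equations, and logarithms are binary.
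\[
\begin{array}{l|c|c|c|c}
\text{source}&\ \text{copies used}\ &\text{copies needed}&\text{time}&\ \text{length needed}\\\hline
\BST&1&1&\OO(n)&\Omega(n)\\
\MLS&\lfloor\log m\rfloor+2&\ \log m-\OO(\log\log m)\ &\OO(n\log n)&\Omega(n\log n)\\
\MLSS&2m&\lfloor m/2\rfloor&\ \OO(n^2\log n)\ &\Omega(n^2)
\end{array}
\]
The column ``copies needed'' concerns outputs with $\OO(m)$ literals, as ours are, and large $m$. The worst-case bounds in the last column hold for any number of literals. The lower bounds in the first row are trivial.

Some restriction on translations is unavoidable in a lower bound on length. An unrestricted translation could decide satisfiability and then print a formula of constant length, and it could do so in polynomial time if $\textsf{P}=\textsf{NP}$.

\begin{center}------------\end{center}

Sec.~\ref{sec:prelim} introduces the languages, the notion of schematic translation, and a satisfiability criterion. The three translations are built in Sec.~\ref{sec:upper}. In Sec.~\ref{sec:lower} we show that the witnesses to the satisfiability of several translated formulae can be spliced together, and we derive both lower bounds from this. The quadratic bound also applies to the nested-to-flat direction of \cite{IV}, if the output is required to be a conjunction of literals. An estimate on random colourings is proved in the appendix.

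\section{The theory \MST{} and its source theories}\label{sec:prelim}

\emph{Terms} are built from set variables and $\varnothing$ by means of $\cup$, $\cap$, and $\setminus$. We write $\sigma\sd\tau$ for $(\sigma\setminus\tau)\cup(\tau\setminus\sigma)$. Each of our theories consists of all conjunctions of literals of certain forms:
\begin{itemize}
\item \MST: $\sigma\in\tau$ and $\sigma\notin\tau$;
\item \BST: $\sigma=\tau$ and $\sigma\neq\tau$;
\item \MLS: the four forms above;
\item \MLSS: the four forms above, and $y=\{x\}$.
\end{itemize}
A \emph{set assignment} $M$ maps variables, and hence terms, to well-founded sets. Models and satisfiability are defined as usual. We shall use that $e\in e'$ forces the rank of $e$ to be smaller than that of $e'$. Natural numbers are identified with von Neumann ordinals, and $[m]=\{1,\dots,m\}$.

As in \cite{CU}, the \emph{length} of an expression is the number of nodes of its syntax tree, and a variable is handled at unit cost. Subterms are not shared: to name a subterm is to use an equation, which is what we want to eliminate.

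\subsection{Valuations and normal forms}

A \emph{valuation} $a$ maps variables to $\{0,1\}$. It gives each term $\tau$ a bit $\tau(a)$, when $\varnothing,\cup,\cap,\setminus$ are read as `0', `or', `and', `and not'. The zero valuation $\mathbf0$ gives every term the bit $0$. The \emph{type} of a set $e$ under $M$ is the valuation $a$ such that $a(v)=1$ iff $e\in Mv$. For this $a$, we have $\tau(a)=1$ iff $e\in M\tau$.

Let $T$ be a term over the variables $\vec v=v_1,\dots,v_N$. The members of
\[
L(T)=\{a\in\{0,1\}^N : T(a)=0\}
\]
are called \emph{legal}. Thus $M\models T=\varnothing$ iff every set has a legal type under $M$. Every $L\subseteq\{0,1\}^N$ containing $\mathbf0$ has the form $L(T)$: let $T$ be the union of the Venn regions indexed by the valuations outside $L$.

For pairwise distinct variables $x_1,\dots,x_m,y_1,\dots,y_m$, with $m\geq1$, put
\[
\pin\ :=\ \bigwedge_{i=1}^m x_i\in y_i\,,\qquad\qquad \psg\ :=\ \bigwedge_{i=1}^m y_i=\{x_i\}\,.
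\]

\begin{lemma}\label{lem:nf}
A conjunction of \BST, \MLS, or \MLSS{} can be turned in linear time into an equisatisfiable formula of the respective form
\[
T=\varnothing\wedge\bigwedge_{i=1}^m\delta_i\neq\varnothing\,,\qquad T=\varnothing\wedge\pin\,,\qquad T=\varnothing\wedge\psg\,,
\]
where $T$ and the $\delta_i$ are terms.
\end{lemma}
\begin{proof}
Rewrite $\sigma\neq\tau$ as $\sigma\sd\tau\neq\varnothing$. For \MLS{} and \MLSS, go on to replace $\delta\neq\varnothing$ by $w\in\delta$, and $\sigma\notin\tau$ by $\sigma\in w\setminus\tau$, with a fresh $w$ each time. For \MLSS, also replace $\sigma\in\tau$ by $w=\{\sigma\}\wedge w\setminus\tau=\varnothing$. Name the arguments of the membership or singleton atoms by fresh variables $x_i,y_i$, adding their defining equations. If there is no such atom, add one on fresh variables. Finally, let $T$ be the union of the terms $\sigma\sd\tau$ over all equations $\sigma=\tau$. \qed
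\end{proof}

\subsection{Templates and schematic translations}

Let $F$ be a new $N$-ary function symbol, and let $\Theta$ be an \MST-conjunction whose terms may involve $F$. The occurrences of $F$ are called \emph{copies}. They may have arbitrary arguments, be nested, and stand on either side of a literal. For a term $T$ over $\vec v$, we obtain $\Theta[T]$ by replacing each $F(\tau_1,\dots,\tau_N)$, from the inside out, with $T(\tau_1,\dots,\tau_N)$.

\begin{definition}
Let the variables of $\psi$ be among $\vec v$. We call $\Theta$ a \emph{template} for $\psi$ over $\vec v$ if, for every term $T$ over $\vec v$,
\[
\Theta[T]\text{ is satisfiable}\quad\Longleftrightarrow\quad T=\varnothing\wedge\psi\text{ is satisfiable}.
\]
A translation of normal forms is \emph{schematic} if it sends $T=\varnothing\wedge\psi$ to $\Theta[T]$, where the template $\Theta$ depends only on $\psi$ and $\vec v$.
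\end{definition}

The dependence on $\psi$ and $\vec v$ need not even be computable. For instance,
\[
\bigwedge_{i=1}^m\ x_i\setminus F(\vec v)\ \in\ y_i\setminus F(\vec v)
\]
is a template for $\pin$ with $2m$ copies, because $v\mapsto Mv\setminus MT$ is a model of $T=\varnothing$ whatever $M$ is. This is the quadratic translation mentioned in the introduction. It would be linear if subterms could be shared.

\subsection{A satisfiability criterion}

Consider a formula $T=\varnothing\wedge\ell_1\wedge\dots\wedge\ell_s$, where $\ell_i$ is $\sigma_i\in\tau_i$ or $\sigma_i\notin\tau_i$. Taking $T$ to be $\varnothing$, so that all valuations are legal, this covers every \MST-conjunction.

A valuation $a$ \emph{fits} $\ell_i$ if $\tau_i(a)=1$ in the first case and $\tau_i(a)=0$ in the second. Two indices $i,j$ are in the same \emph{class} if $\sigma_i$ and $\sigma_j$ agree on all legal valuations. For a legal $a$ and a class $K$, we write $a(K)$ for the common value of the $\sigma_i(a)$ with $i\in K$.

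\begin{definition}
A \emph{certificate} assigns to each class $K$ a legal valuation $\alpha_K$ and an ordinal $\rho_K$ so that
\begin{enumerate}
\item[(C1)] $\alpha_K$ fits $\ell_i$ for all $i\in K$;
\item[(C2)] $\alpha_K(K')=1$ implies $\rho_K<\rho_{K'}$.
\end{enumerate}
\end{definition}

The next lemma is a form of the classical decision test for \MLS{} \cite{FOS}.

\begin{lemma}\label{lem:cert}
The formula $T=\varnothing\wedge\ell_1\wedge\dots\wedge\ell_s$ is satisfiable iff it has a certificate.
\end{lemma}
\begin{proof}
In a model, all $\sigma_i$ with $i\in K$ denote the same set. Let $\alpha_K$ be its type and $\rho_K$ its rank.

Conversely, let a certificate be given. For $a\in L(T)$, choose distinct sets $o_a$, each with more than $|L(T)|+s$ members. By (C2), we can define by recursion on $\rho_K$
\[
e_K=\{o_a : a(K)=1\}\cup\{e_{K'} : \alpha_{K'}(K)=1\}.
\]
No $e_K$ is an $o_a$, by cardinality. Hence $o_a\in e_K$ iff $a(K)=1$, and so distinct classes have distinct sets $e_K$. Put
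\[
Mv=\{o_a:a(v)=1\}\cup\{e_K:\alpha_K(v)=1\}.
\]
Then $o_a$ has type $a$, $e_K$ has type $\alpha_K$, and all other sets have type $\mathbf0$. Therefore $MT=\emptyset$, and $M\sigma_i=e_K$ for $i\in K$. Each $\ell_i$ holds by (C1). \qed
\end{proof}

When all valuations are legal, the model just built gives distinct values to distinct variables. So $x=y$ is not existentially expressible in \MST, and our translations only aim at preserving satisfiability. Once their outputs are written in fresh variables, they meet the definition of $\mathcal O(f)$-expressibility of \cite{IV}.

\section{Three translations into \MST}\label{sec:upper}

\subsection{One copy suffices for \BST}

An equation $T=\varnothing$ only has to be respected by the sets that witness the disequations. Foundation keeps these sets out of $T$ as soon as they lie above it.

\begin{theorem}\label{thm:bst}
Let $u,w_1,\dots,w_m$ be fresh variables. The formulae
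\[
T=\varnothing\wedge\bigwedge_{i=1}^m\delta_i\neq\varnothing
\qquad\text{and}\qquad
T\in u\ \wedge\ \bigwedge_{i=1}^m\,(u\in w_i\wedge w_i\in\delta_i)
\]
are equisatisfiable. Hence \BST{} has a linear-time schematic translation into \MST.
\end{theorem}
\begin{proof}
A model $M$ of either formula provides, for each $i$, a legal valuation $a_i$ with $\delta_i(a_i)=1$. For the first formula, take the type of a member of $M\delta_i$. For the second, take the type of $Mw_i$. It is legal because the cycle $Mw_i\in MT\in Mu\in Mw_i$ is impossible.

Conversely, given such $a_i$, put $Mu=\{\emptyset\}$ and let $Mw_1,\dots,Mw_m$ be distinct sets having $Mu$ as a member. For the original variables, put $Mv=\{Mw_i:a_i(v)=1\}$. Then $MT=\emptyset$ and $Mw_i\in M\delta_i$, so both formulae hold. \qed
\end{proof}

\subsection*{Translation examples}

\begin{example}
The unsatisfiable constraint $(x\setminus y)\cup(y\setminus z)=\varnothing\wedge x\setminus z\neq\varnothing$ becomes
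\[
(x\setminus y)\cup(y\setminus z)\in u\ \wedge\ u\in w\ \wedge\ w\in x\setminus z\,.
\]
As $x\setminus z\subseteq(x\setminus y)\cup(y\setminus z)$, this entails a membership cycle.
\end{example}

\begin{example}
The same device fails for \MLS. Let $T$ be $(x_1\sd x_2)\cup(y_1\cap y_2)$. Then $T=\varnothing\wedge x_1\in y_1\wedge x_2\in y_2$ is unsatisfiable. Yet $T\in u\wedge\bigwedge_{i=1,2}(u\in x_i\wedge x_i\in y_i)$ has the model
\[
Mu=\{\{\emptyset\}\},\quad Mx_1=\{Mu\},\quad Mx_2=\{Mu,\emptyset\},\quad My_i=\{Mx_i\}.
\]
Here $x_1$ and $x_2$ are told apart by $\emptyset$, whose type is illegal. A correct translation has to check that \emph{legal} valuations tell them apart.
\end{example}

\subsection{Logarithmically many copies suffice for \MLS}

We first show that the classes of $T=\varnothing\wedge\pin$ can be listed so that a few legal valuations distinguish each class from all later ones. The halving step below is the usual one for bounding the recursive teaching dimension (cf.\ \cite{DFSZ}). The additional difficulty is that the list must also respect membership. Put $k=\lfloor\log m\rfloor+1$.

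\begin{lemma}\label{lem:order}
Given a certificate for $T=\varnothing\wedge\pin$, one can list the classes as $K_1,\dots,K_g$ and choose legal valuations $a_t^1,\dots,a_t^k$, for $t\in[g]$, so that
\begin{enumerate}
\item[(a)] $\alpha_{K_t}(K_{t'})=0$ whenever $t'\geq t$;
\item[(b)] whenever $t'>t$, some $h\in[k]$ has $a_t^h(K_{t'})\neq a_t^h(K_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $K_1,\dots,K_{t-1}$ have been chosen, and let $U\neq\emptyset$ be the set of the remaining classes. Call $K\in U$ \emph{ready} if $\alpha_K$ vanishes on all of $U$.

If all classes in $U$ are ready, put $W=U$ and $a_t^1=\mathbf0$. Otherwise, among the classes in $U$ that are not ready, take $K^*$ with $\rho_{K^*}$ largest. Put $a_t^1=\alpha_{K^*}$ and $W=\{K\in U:a_t^1(K)=1\}$. Then $W\neq\emptyset$. Each $K\in W$ has $\rho_K>\rho_{K^*}$ by (C2), and is therefore ready. In both cases $W$ consists of ready classes, and $a_t^1$ distinguishes them from those in $U\setminus W$.

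While $|W|>1$, take as the next $a_t^h$ a legal valuation that is not constant on $W$, and replace $W$ by a smallest one of the two parts into which it is cut. After at most $\lfloor\log m\rfloor$ steps one class is left. Call it $K_t$, and set the unused $a_t^h$ to $\mathbf0$. Readiness gives (a), and the construction gives (b). \qed
\end{proof}

Take disjoint lists $\vec v^{\,0},\dots,\vec v^{\,k}$ of $N$ variables each, and write $v^h$ for the counterpart of $v$ in $\vec v^{\,h}$. With further variables $u,z,p_1,\dots,p_k,w_1,\dots,w_m$, put
\begin{align*}
D_j&:=\bigcup_{h=1}^k\,(x_j^h\sd p_h)\qquad(j\in[m]),\\
B&:=\bigcup_{h=0}^kF(\vec v^{\,h})\ \cup\ \bigcup_{j=1}^m\Big(\big(x_j^0\cup(z\setminus(D_j\cup y_j^0))\big)\setminus w_j\Big),\\
\Theta^{\in}&:=B\in u\ \wedge\ \bigwedge_{i=1}^m\,(u\in w_i\ \wedge\ w_i\in z\setminus D_i).
\end{align*}

\begin{theorem}\label{thm:mls}
$\Theta^{\in}$ is a template for $\pin$ with $2m+1$ literals and $\lfloor\log m\rfloor+2$ copies. Hence \MLS{} has a schematic translation into \MST{} running in time $\OO(n\log n)$.
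\end{theorem}
\begin{proof}
Fix $T$ and read $F$ as $T$. Let $\beta$ be a valuation with $\beta(z)=1$, and let $a^0,\dots,a^k$ be its restrictions to $\vec v^{\,0},\dots,\vec v^{\,k}$, regarded as valuations of $\vec v$. Then $B(\beta)=0$ iff $a^0,\dots,a^k$ are legal and, for each $j$ with $\beta(w_j)=0$,
\begin{equation}\label{eq:B}
a^0(x_j)=0\qquad\text{and}\qquad\big(D_j(\beta)=0\ \Longrightarrow\ a^0(y_j)=1\big).
\end{equation}

Suppose $M\models\Theta^{\in}[T]$. For each class $K$ of $T=\varnothing\wedge\pin$, choose $i\in K$ so that $Mw_i$ has the largest rank. Let $\rho_K$ be this rank and $\beta$ the type of $Mw_i$. Then $\beta(z)=1$ and $D_i(\beta)=0$. Also $B(\beta)=0$, since $MB\in Mu\in Mw_i$. Put $\alpha_K=a^0$.

For $j\in K$, the choice of $i$ gives $\beta(w_j)=0$. The legality of $a^1,\dots,a^k$ gives $D_j(\beta)=D_i(\beta)=0$. So $\alpha_K(y_j)=1$ by \eqref{eq:B}, which proves (C1). If $\alpha_K(x_j)=1$ with $j\in K'$, then \eqref{eq:B} forces $\beta(w_j)=1$, that is, $Mw_i\in Mw_j$. So $\rho_K<\rho_{K'}$, which proves (C2). By Lemma~\ref{lem:cert}, $T=\varnothing\wedge\pin$ is satisfiable.

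Conversely, suppose it is satisfiable. Take a certificate and apply Lemma~\ref{lem:order}, writing $a_t^0=\alpha_{K_t}$. Put $Mu=\{\emptyset\}$ and, for $t=g,\dots,1$, put $e_t=\{Mu\}\cup\{e_{t'}:t'>t\}$. These sets differ from each other and from $Mu$, so $e_t\in e_{t'}$ iff $t'<t$. Define
\begin{gather*}
Mw_i=e_t\quad(i\in K_t),\qquad Mz=\{e_1,\dots,e_g\},\\
Mv^h=\{e_t:a_t^h(v)=1\},\qquad Mp_h=\{e_t:a_t^h(K_t)=1\}.
\end{gather*}
The literals $u\in w_i$ and $w_i\in z\setminus D_i$ hold by construction.

Let $\beta$ be the type of $e_t$. Its restrictions $a_t^0,\dots,a_t^k$ are legal. If $\beta(w_j)=0$, then $j\in K_{t'}$ with $t'\geq t$, and so $a_t^0(x_j)=0$ by (a). If moreover $D_j(\beta)=0$, then $t'=t$ by (b), and so $a_t^0(y_j)=1$ by (C1). Thus $e_t\notin MB$. Any other set lies outside $Mz$ and outside every $Mv^h$, hence outside $MB$ too. Therefore $MB=\emptyset\in Mu$.

Finally, $\Theta^{\in}[T]$ can be written down in time $\OO(k\,(|T|+N))$. \qed
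\end{proof}

\subsection{Linearly many copies suffice for \MLSS}

With singletons we simply describe a whole small model, in the manner of \cite{COP}. Given valuations $a_1,\dots,a_{2m}$, call $(a_1(v),\dots,a_{2m}(v))$ the \emph{column} of $v$.

\begin{lemma}\label{lem:small}
$T=\varnothing\wedge\psg$ is satisfiable iff there are legal valuations $a_1,\dots,a_{2m}$ such that, for all $i,j\in[m]$:
\begin{enumerate}
\item[(i)] exactly one index $h$, denoted $h(i)$, has $a_h(y_i)=1$;
\item[(ii)] $a_h(x_i)=0$ for all $h\geq h(i)$;
\item[(iii)] $x_i$ and $x_j$ have the same column iff $y_i$ and $y_j$ do.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a model $M$, choose fewer than $m$ sets so that any two distinct $Mx_i$ differ on one of them. This can be done one set at a time, each refining a partition of $[m]$. List these sets and the $Mx_i$ without repetitions, by nondecreasing rank. Their types, padded with $\mathbf0$, satisfy (i)--(iii).

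Conversely, define $e_1,\dots,e_{2m}$ in this order. If $h=h(i)$, put $e_h=\{e_g:a_g(x_i)=1\}$, which is well defined by (ii) and (iii). If $h$ is not of this form, let $e_h$ be the number $2m+h$. Sets of the first kind have fewer than $2m$ members, so they differ from those of the second kind. If $e_1,\dots,e_{h-1}$ are distinct and $e_{h(j)}=e_{h(i)}$ with $h(j)<h(i)=h$, then $x_i$ and $x_j$ have the same column, against (iii). By induction all $e_h$ are distinct, and so $Mv=\{e_h:a_h(v)=1\}$ is a model. \qed
\end{proof}

\begin{theorem}\label{thm:mlss}
There is a template for $\psg$ with one literal and $2m$ copies. It gives a schematic translation of \MLSS{} into \MST{} running in time $\OO(n^2\log n)$.
\end{theorem}
\begin{proof}
Conditions (i) and (ii) are checked by a Boolean circuit of size $\OO(m^2)$ that scans the columns. For (iii), form the $m$ records (column of $x_i$, column of $y_i$), and repeat one of them until their number is a power of two. Waksman's network \cite{W} realizes every permutation of the records with $\OO(m\log m)$ binary switches, each costing $\OO(m)$ gates here. Use two such networks, whose switch settings are extra inputs. Check that the first output is sorted by first components and the second by second components. Check also that, in both outputs, adjacent records agree on one component iff they agree on the other. Some switch setting passes these checks iff (iii) holds.

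Using one variable per gate \cite{Ts}, turn the circuit into a propositional formula of length $\OO(m^2\log m)$. Write this formula as a term, rendering negation as subtraction from a fresh variable $z$, and intersect with $z$. Call the result $G$, and let the list $\vec v^{\,h}$ carry the input $a_h$. For a fresh $w$, consider
\[
w\ \in\ G\setminus\bigcup_{h=1}^{2m}F(\vec v^{\,h}).
\]
With $T$ in place of $F$, this literal is satisfiable iff some valuation gives its right-hand side the bit $1$. By Lemma~\ref{lem:small} it is a template. Its instances are written down in time $\OO(m^2\log m+m(|T|+N))$. \qed
\end{proof}

\section{Lower bounds for schematic translations}\label{sec:lower}

Throughout this section, $\Theta$ is a template for $\psi$ over $\vec v$. It has $c$ copies and $s$ literals $\ell_1,\dots,\ell_s$, whose left-hand sides are $\sigma_1,\dots,\sigma_s$. We put
\[
r=(c+1)\,s.
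\]
The meaning of $\Theta[T]$ depends only on $L=L(T)$, so we write $\Theta[L]$.

Given $L$ and a valuation $\alpha$ of the variables of $\Theta$, we evaluate the terms of $\Theta$ bottom-up, letting $F$ return $0$ on $L$ and $1$ elsewhere. The argument tuples received by the copies are the \emph{probes} of $(L,\alpha)$. There are at most $c$ of them. If $L'$ agrees with $L$ on these probes, then $(L',\alpha)$ and $(L,\alpha)$ give every subterm the same bit, by induction on terms.

\subsection{A certificate for $\Theta[L]$ can be built one valuation at a time}

An \emph{item} is either an index $i\in[s]$, or a pair $\{i,j\}$ of distinct indices such that $F$ occurs in $\sigma_i$ or in $\sigma_j$. There are at most $s+cs=r$ items. A \emph{state} is a set of items. It is \emph{final} if it contains every index.

Two indices are \emph{linked} at a state $S$ if they form an item outside $S$, or if their left-hand sides are free of $F$ and agree on all valuations. The connected components of this relation are the \emph{blocks} of $S$.

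\begin{definition}
At the state $S$, the pair $(L,\alpha)$ \emph{yields}
\begin{itemize}
\item an item $\{i,j\}\notin S$, if it gives different bits to $\sigma_i$ and $\sigma_j$;
\item an index $i\notin S$, if it fits $\ell_j$ for every $j$ in the block of $i$, and gives the bit $0$ to $\sigma_j$ for every index $j\notin S$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:steps}
\begin{enumerate}
\item[(a)] If $\Theta[L]$ is satisfiable, then at every non-final state some pair $(L,\alpha)$ yields an item.
\item[(b)] Suppose a final state is reached from $\emptyset$ by adding items one at a time, each yielded at the current state by a pair $(L,\alpha)$ with the same $L$. Then $\Theta[L]$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Classes and certificates refer here to the \MST-conjunction $\Theta[L]$.

(a) Let $S$ be non-final. If some item $\{i,j\}\notin S$ joins two different classes, a valuation distinguishing $\sigma_i$ from $\sigma_j$ yields it. Otherwise every block is included in a class. Take a certificate. Among the classes having an index $i\notin S$, choose $K$ with $\rho_K$ largest. By (C1), $\alpha_K$ fits the literals in the block of $i$. By (C2) and the choice of $K$, it gives $0$ to every $\sigma_j$ with $j\notin S$. So $(L,\alpha_K)$ yields $i$.

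(b) A pair lying within one class is never yielded. So two indices of the same class are linked at every state of the sequence. Let there be $h$ steps. For a class $K$, let $t$ be the first step that adds an index of $K$. Let $\alpha_K$ be the valuation used at that step, and put $\rho_K=h-t$. Then (C1) holds because $K$ is included in a block. If $\alpha_K(K')=1$, the indices of $K'$ were added before step $t$, and so $\rho_{K'}>\rho_K$. Now apply Lemma~\ref{lem:cert}. \qed
\end{proof}

\subsection{Steps taken for different equations can be spliced}

Part (a) of Lemma~\ref{lem:steps} holds at every non-final state, however it was reached. We may therefore change $L$ at each step, and keep only the few legal valuations probed at that step. The obstacle is that a step may also rely on some valuation being \emph{illegal}. We overcome it by tagging the valuations of different steps with spare variables.

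Let $V$ be the set of the variables of $\psi$, and let $\nu=|V|$. Write the valuations of $\vec v$ as pairs $(a,b)$, with $a\in\{0,1\}^V$, and call $b\in\{0,1\}^{N-\nu}$ the \emph{tag}. Say that $Y\subseteq\{0,1\}^V$ is \emph{adequate} if $\psi$ has a model over $V$ under which all types lie in $Y\cup\{\mathbf0\}$. Then
\begin{equation}\label{eq:adequate}
\Theta[L]\text{ is satisfiable}\quad\Longleftrightarrow\quad\{a:(a,b)\in L\text{ for some }b\}\text{ is adequate}.
\end{equation}
Indeed, let $L=L(T)$. A model of $T=\varnothing\wedge\psi$ restricts to a model over $V$ witnessing adequacy. Conversely, given such a witness $M$, choose a legal extension of the type of each member of $\bigcup_{v\in V}Mv$. Interpret the other variables accordingly, as subsets of this union. The result is a model of $T=\varnothing\wedge\psi$.

\begin{lemma}[Splicing]\label{lem:splice}
Assume $N\geq3\nu$ and $2r^4<2^\nu$. To each non-final state $S$ and each adequate $Y$ with $|Y|\leq\nu$ one can assign an item $p(S,Y)\notin S$ and a set $Z(S,Y)\subseteq Y$ with at most $c$ members, so that the following holds. Whenever
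\[
S_0=\emptyset,\qquad S_t=S_{t-1}\cup\{p(S_{t-1},Y_t)\}\quad(t=1,\dots,h),
\]
and $S_h$ is final, the set $\bigcup_{t=1}^hZ(S_{t-1},Y_t)$ is adequate.
\end{lemma}
\begin{proof}
Fix $S$ and $Y$. For each tag $b$, put $L_{Y,b}=\{\mathbf0\}\cup(Y\times\{b\})$. By \eqref{eq:adequate} and Lemma~\ref{lem:steps}(a), we can fix a valuation $\alpha_{S,Y,b}$ and an item $p$ that $(L_{Y,b},\alpha_{S,Y,b})$ yields at $S$. Let $Z$ consist of the $a\in Y$ such that $(a,b)$ is a probe of this pair. Then $|Z|\leq c$.

There are at least $4^\nu$ tags and at most $r2^\nu$ possible pairs $(p,Z)$. So one such pair arises for all tags in a set $\Gamma(S,Y)$ of size at least $2^\nu/r$. We take it as $(p(S,Y),Z(S,Y))$.

Now let $S_t,Y_t$ be as in the statement, so that $h\leq r$, and write $Z_t=Z(S_{t-1},Y_t)$. Choose $b_t\in\Gamma(S_{t-1},Y_t)$ uniformly and independently. Put $L_t=L_{Y_t,b_t}$ and $\alpha_t=\alpha_{S_{t-1},Y_t,b_t}$. The probes of $(L_t,\alpha_t)$ depend on $b_t$ alone. For $t'\neq t$, the probability that one of them has the tag $b_{t'}$ is thus at most $cr/2^\nu$. The sum over all $t,t'$ is at most $r^4/2^\nu<1$. Fix tags for which no such coincidence occurs, and put
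\[
L^*=\{\mathbf0\}\cup\bigcup_{t=1}^h\,(Z_t\times\{b_t\}).
\]
A probe of $(L_t,\alpha_t)$ belongs to $L^*$ iff it belongs to $\{\mathbf0\}\cup(Z_t\times\{b_t\})$. By the definition of $Z_t$, this happens iff it belongs to $L_t$. Hence $(L^*,\alpha_t)$ also yields $p(S_{t-1},Y_t)$ at $S_{t-1}$. By Lemma~\ref{lem:steps}(b), $\Theta[L^*]$ is satisfiable. By \eqref{eq:adequate}, $\bigcup_tZ_t$ is adequate. \qed
\end{proof}

In both applications $\nu=2m$. For $I,J\subseteq[m]$, we write $\val IJ$ for the valuation of $V$ that is $1$ exactly at the $x_i$ with $i\in I$ and at the $y_j$ with $j\in J$.

\subsection{\MLS{} requires logarithmically many copies, or many literals}

The next proof discards a few unsatisfiable instances at each step and shows that one of them survives. It follows in this respect Razborov's method of approximations for monotone circuits \cite{R}.

\begin{theorem}\label{thm:lowmls}
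Let $m$ be sufficiently large and $N\geq6m$. Every template for $\pin$ over $N$ variables, with $s$ literals and $c$ copies, satisfies
\[
(c+1)\,s\,2^c\ >\ \frac{m(m-1)}{4800\,\lceil3\log m\rceil^2}\,.
\]
In particular, if $s=\OO(m)$ then $c\geq\log m-3\log\log m-\OO(1)$.
\end{theorem}
\begin{proof}
Put $d=\lceil3\log m\rceil$ and $E=600\cdot2^c(2d)^2$. Suppose the inequality fails, that is, $rE\leq\binom m2$. Then $r<m^2$ and $c\leq d$, and Lemma~\ref{lem:splice} applies.

A set of valuations \emph{splits} a pair $\{i,j\}\subseteq[m]$ if one of its members gives different bits to $x_i$ and $x_j$. For $X_1,\dots,X_d\subseteq[m]$, consider
\begin{equation}\label{eq:Y}
Y=\{\val{X_1}\emptyset,\dots,\val{X_d}\emptyset\}\cup\{\val\emptyset{\{i\}}:i\in[m]\}.
\end{equation}
Let $\mathcal Y$ be the family of the sets \eqref{eq:Y} that split every pair. Each $Y\in\mathcal Y$ has at most $m+d\leq\nu$ members. It is adequate by Lemma~\ref{lem:cert}: with $Y\cup\{\mathbf0\}$ as the legal valuations, the classes are singletons, and $\alpha_{\{i\}}=\val\emptyset{\{i\}}$, $\rho_{\{i\}}=0$ is a certificate.

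On the other hand, \emph{every adequate subset of $\bigcup\mathcal Y$ splits every pair}. If it did not split $\{i,j\}$, the corresponding model would have $Mx_i=Mx_j$. The type of this set would be $1$ at both $y_i$ and $y_j$, and $\bigcup\mathcal Y$ has no such member.

For a non-final state $S$ and an item $p$, define a graph $H(S,p)$ on $[m]$. Its edges are the pairs that are split by $Z(S,Y)$ for \emph{all} $Y\in\mathcal Y$ with $p(S,Y)=p$.

\smallskip
\noindent\textbf{Claim.} For each non-final $S$, some $H(S,p)$ has fewer than $E$ edges.

\smallskip
Suppose not, and choose $X_1,\dots,X_d$ uniformly and independently. The set $Y$ in \eqref{eq:Y} lies outside $\mathcal Y$ with probability at most $\binom m22^{-d}\leq1/m$.

Fix an item $p$ and $c$ of the indices in $[d]$. Membership in the corresponding $c$ sets colours $[m]$ uniformly and independently with $2^c$ colours. The corresponding valuations split all edges of $H(S,p)$ iff no edge is monochromatic. By Proposition~\ref{prop:colour} in the appendix, this has probability at most $2^{-2d}$. The sum over all choices of $p$ and of the indices is at most $r2^d2^{-2d}\leq1/m$.

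The valuations $\val\emptyset{\{i\}}$ split nothing. So there is a $Y\in\mathcal Y$ such that, for every $p$, no subset of $Y$ with at most $c$ members splits all edges of $H(S,p)$. But $Z(S,Y)$ splits all edges of $H(S,p(S,Y))$ by definition. This contradiction proves the claim.

\smallskip
Start from $S_0=\emptyset$. While $S_{t-1}$ is not final, choose $p_t$ so that $H(S_{t-1},p_t)$ has fewer than $E$ edges, and put $S_t=S_{t-1}\cup\{p_t\}$. Since $E\leq\binom m2$, this graph is not complete. Hence $p_t=p(S_{t-1},Y)$ for some $Y$, and so $p_t\notin S_{t-1}$. A final state is thus reached after $h\leq r$ steps.

The $h$ graphs have fewer than $rE\leq\binom m2$ edges in all, so some pair $\{i,j\}$ is an edge of none of them. For each $t$ there is then a $Y_t\in\mathcal Y$ such that $p(S_{t-1},Y_t)=p_t$ and $Z(S_{t-1},Y_t)$ does not split $\{i,j\}$. By Lemma~\ref{lem:splice}, $\bigcup_tZ(S_{t-1},Y_t)$ is an adequate subset of $\bigcup\mathcal Y$. It does not split $\{i,j\}$, a contradiction. \qed
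\end{proof}

\subsection{\MLSS{} requires linearly many copies, or exponentially many literals}

Singletons can force many elements to agree on one choice out of exponentially many. Splicing destroys such an agreement, unless a single step probes the types of all those elements.

\begin{theorem}\label{thm:lowmlss}
Let $m$ be sufficiently large and $N\geq6m$. Every template for $\psg$ over $N$ variables, with $s$ literals and $c$ copies, satisfies
\[
c\geq\lfloor m/2\rfloor\qquad\text{or}\qquad(c+1)\,s>2^{m/3}.
\]
\end{theorem}
\begin{proof}
Partition $[m]$ into $\{1\}$, $A$, and $W$, with $|W|=\lfloor m/2\rfloor$. Let $C$ range over the subsets of $A$ of size $\lfloor|A|/2\rfloor$. There are at least $2^{|A|}/(|A|+1)\geq2^{m/3}$ of them. Put
\[
Y_C=\big\{\val\emptyset{\{1\}\cup C},\ \val\emptyset{A\setminus C}\big\}\ \cup\ \big\{\val{\{i\}}\emptyset,\ \val{A\setminus C}{\{i\}}\ :\ i\in W\big\}.
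\]
This set has at most $m+2\leq\nu$ members. To see that it is adequate, let $o_i$ be the number $m+i$, and let $X=\{\{o_i\}:i\in W\}$. Put
\[
Mx_j=\begin{cases}\emptyset&\text{if }j\in\{1\}\cup C,\\ X&\text{if }j\in A\setminus C,\\ \{o_j\}&\text{if }j\in W,\end{cases}
\qquad\qquad My_j=\{Mx_j\}.
\]
The sets $\emptyset$, $X$, $o_i$, $\{o_i\}$ (for $i\in W$) are pairwise distinct. Their types are the members of $Y_C$, in the order displayed, and every other set has type $\mathbf0$.

Next, \emph{every adequate $Z\subseteq\bigcup_CY_C$ contains, for some $C$, all the valuations $\val{A\setminus C}{\{i\}}$ with $i\in W$}. Let $M$ witness the adequacy of $Z$. No member of $Z$ is $1$ at $x_1$, so $Mx_1=\emptyset$. The type of $\emptyset$ is then $1$ at $y_1$, so it equals $\val\emptyset{\{1\}\cup C}$ for some $C$. For $j\in C$ we get $\emptyset\in My_j=\{Mx_j\}$, that is, $Mx_j=\emptyset$. For $i\in W$, the type of $Mx_i$ is $1$ at $y_i$, so it equals $\val{A\setminus C'}{\{i\}}$ for some $C'$. It must vanish at each $x_j$ with $j\in C$. Hence $C\subseteq C'$, and so $C=C'$, as required.

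Suppose now that $c<|W|$ and $r\leq2^{m/3}$. Then Lemma~\ref{lem:splice} applies. Form a sequence as in that lemma, using $Y_C$ with a new $C$ at each step, until a final state is reached. This takes at most $r$ steps, so we do not run out of sets $C$.

The valuation $\val{A\setminus C}{\{i\}}$ belongs to $Y_{C'}$ only if $C'=C$. For each $C$, therefore, $\bigcup_tZ(S_{t-1},Y_t)$ contains at most $c<|W|$ of these valuations. So it is not adequate, against Lemma~\ref{lem:splice}. \qed
\end{proof}

\subsection{The length of schematic translations}

\begin{corollary}\label{cor:length}
On inputs of length at most $n$, the worst-case output length is
\begin{enumerate}
\item[(a)] $\Omega(n\log n)$ for every schematic translation of \MLS{} into \MST, so that Theorem~\ref{thm:mls} is optimal among these;
\item[(b)] $\Omega(n^2)$ for every schematic translation of \MLSS{} into \MST;
\item[(c)] $\Omega(n^2)$ for every schematic translation of \MLSS{} into \BST, where templates are defined as before but with literals $\sigma=\tau$ and $\sigma\neq\tau$.
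\end{enumerate}
\end{corollary}
\begin{proof}
Take $N=6m$ and any term $T$ of length $\OO(m)$ in which all $N$ variables occur. The input then has length proportional to $m$. No argument of $F$ is lost in $\Theta[T]$, and each copy contributes at least $N-1$ operator nodes of its own. So $\Theta[T]$ has length at least $s+c\,(6m-1)$.

In case (a), Theorem~\ref{thm:lowmls} gives $s\geq m^{3/2}$ or $c=\Omega(\log m)$. In case (b), Theorem~\ref{thm:lowmlss} gives $c\geq\lfloor m/2\rfloor$ or $s\geq2^{m/3}/m$.

In case (c), apply the rewritings of Lemma~\ref{lem:nf} and Theorem~\ref{thm:bst} to the template itself. They commute with the substitution of $T$ for $F$. So they produce an \MST-template with $2c$ copies and at most $2s+1$ literals, to which Theorem~\ref{thm:lowmlss} applies. \qed
\end{proof}

\begin{remark}
The corollary persists if the translation may adaptively evaluate $T$ at up to $2^m$ valuations before choosing $\Theta$, which then has to be correct only for the terms consistent with the answers. Answer $1$ for every nonzero valuation, as the term $v_1\cup\dots\cup v_N$ would, and exclude the tags of the queried valuations from the proof of Lemma~\ref{lem:splice}. All the sets $L_{Y,b}$ and $L^*$ are then consistent with the answers. At least half of the tags remain, so the probability estimated there is at most $2r^4/2^\nu<1$.
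\end{remark}

\section{Related work and open issues}

The closest earlier works are the nested-to-flat translations of \cite{CNF,IV} and the taxonomies \cite{I,II}, which sort the fragments of \BST{} and \MST{} into polynomial and \textsf{NP}-complete ones. Theorem~\ref{thm:bst} links the two taxonomies directly, at linear cost. A journal version of \cite{IV}, which again announces a quadratic nested-to-flat reduction, appeared in 2026 \cite{IVj}. We have not had access to its full text, and our references to the flat-to-nested question are to the 2021 version.

The output of the translation in \cite{IV} contains implications, and it uses the equations only once. Corollary~\ref{cor:length}(c) does not apply to that target. It shows instead that, without connectives other than conjunction, no schematic nested-to-flat translation is subquadratic.

Three issues remain open. For \MLSS, the number of copies is settled up to a constant factor, but a factor $\log n$ separates our two bounds on length. Next, Lemma~\ref{lem:steps} relies on the target being conjunctive, and we do not know whether \MLS{} has a linear schematic translation into arbitrary propositional combinations of membership atoms. Finally, our bounds leave room for a linear-time translation of \MLS{} into \MST{} that exploits the syntax of the equations.

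\begin{thebibliography}{13}\small

\bibitem{IV} D.~Cantone, A.~De Domenico, P.~Maugeri, E.\,G.~Omodeo. Complexity assessments for decidable fragments of Set Theory. IV: A quadratic reduction of constraints over nested sets to Boolean formulae. arXiv preprint, December 2021.

\bibitem{IVj} D.~Cantone, A.~De Domenico, P.~Maugeri, E.\,G.~Omodeo. Complexity assessments for decidable fragments of Set Theory. IV: A quadratic reduction from constraints over nested sets to Boolean formulae. Journal version, MDPI, January 2026.

\bibitem{CNF} D.~Cantone, A.~De Domenico, P.~Maugeri, E.\,G.~Omodeo. A quadratic reduction of constraints over nested sets to purely Boolean formulae in CNF. In \emph{Proc.\ CILC 2020}.

\bibitem{I} D.~Cantone, A.~De Domenico, P.~Maugeri, E.\,G.~Omodeo. Complexity assessments for decidable fragments of Set Theory. I: A taxonomy for the Boolean case. \emph{Fundam.\ Inform.} 181, 2021.

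\bibitem{II} D.~Cantone, P.~Maugeri, E.\,G.~Omodeo. Complexity assessments for decidable fragments of set theory. II: A taxonomy for `small' languages involving membership. \emph{Theor.\ Comput.\ Sci.} 848, 2020.

\bibitem{COP} D.~Cantone, E.\,G.~Omodeo, A.~Policriti. The automation of syllogistic. II: Optimization and complexity issues. \emph{J.\ Autom.\ Reasoning} 6, 1990.

\bibitem{CU} D.~Cantone, P.~Ursino. Cartesian products in Boolean set theory: NEXPTIME-completeness of satisfiability. arXiv:2611.38720, 2026.

\bibitem{DFSZ} T.~Doliwa, G.~Fan, H.\,U.~Simon, S.~Zilles. Recursive teaching dimension, VC-dimension and sample compression. \emph{J.\ Mach.\ Learn.\ Res.} 15, 2014.

\bibitem{FOS} A.~Ferro, E.\,G.~Omodeo, J.\,T.~Schwartz. Decision procedures for elementary sublanguages of set theory. I: Multi-level syllogistic and some extensions. \emph{Comm.\ Pure Appl.\ Math.} 33, 1980.

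\bibitem{MN} U.~Martin, T.~Nipkow. Boolean unification---the story so far. \emph{J.\ Symb.\ Comput.} 7, 1989.

\bibitem{R} A.\,A.~Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Soviet Math.\ Dokl.} 31, 1985.

\bibitem{Ts} G.\,S.~Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

\bibitem{W} A.~Waksman. A permutation network. \emph{J.\ ACM} 15, 1968.

\end{thebibliography}

\appendix
\section{An upper bound on the probability that a random colouring is proper}

\begin{proposition}\label{prop:colour}
Let $q,\lambda\geq1$ be integers, and let $H$ be a simple graph with at least $600\,q\lambda^2$ edges. Colour its vertices uniformly and independently with $q$ colours. The probability that no edge is monochromatic is at most $2^{-\lambda}$.
\end{proposition}
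\begin{proof}
Deleting edges, we may assume that there are exactly $600\,q\lambda^2$ of them. If some vertex has degree at least $q\lambda$, the probability is at most $(1-1/q)^{q\lambda}\leq2^{-\lambda}$. Assume then that all degrees are smaller than $q\lambda$.

Pack the vertices greedily into groups, closing a group as soon as the sum of its degrees reaches $75\,q\lambda$. Each group has degree sum at most $76\,q\lambda$. The degrees add up to $1200\,q\lambda^2$, so there are at most $16\lambda+1\leq17\lambda$ groups.

We now select $\lambda$ vertex-disjoint subgraphs with $q$ edges each, using at most two new groups for each. At any stage at most $2\lambda$ groups have been used, and they touch at most $152\,q\lambda^2$ edges. More than $289\,q\lambda^2$ edges remain. They are distributed among at most $(17\lambda)^2=289\lambda^2$ pairs of unused, possibly equal, groups. So one such pair spans at least $q$ edges, and the selection can continue.

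In one selected subgraph, let $\xi$ be the number of monochromatic edges. Each edge is monochromatic with probability $1/q$, and these events are pairwise independent. Hence $\mathbb E\,\xi=1$ and $\mathbb E\,\xi^2\leq2$. By the Cauchy--Schwarz inequality,
\[
\Pr[\xi>0]\ \geq\ \frac{(\mathbb E\,\xi)^2}{\mathbb E\,\xi^2}\ \geq\ \frac12\,.
\]
The $\lambda$ subgraphs are coloured independently, and the bound follows. \qed
\end{proof}

\end{document}
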